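\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{xspace}

\newcommand{\BID}{\textsc{BID}\xspace}
\newcommand{\tdet}{\tau_{\mathrm{det}}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\outn}[1]{#1^{\mathrm{out}}}
\newcommand{\inn}[1]{#1^{\mathrm{in}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{On the Value of Randomness for Certifying\\ Shortest Paths in Simple Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Instance optimality compares bidirectional Dijkstra with a randomized
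competitor that is tailored to the input and may err with probability
$0.1$. We ask how much this competitor gains from its randomness. We
answer the question up to constant factors for the query complexity of the
shortest $st$-path problem on $n$-vertex simple graphs with positive real
weights, a known vertex set, fixed adjacency orders, and degree queries.
The largest possible gain over deterministic competitors is
$\Theta(\log n)$ on undirected graphs and $\Theta(\sqrt n)$ on directed
graphs. Earlier results imply upper bounds of $O(n^{1/3})$ and $O(n)$,
respectively. We also determine the largest gain over competitors with any
intermediate error probability.

The undirected proof additionally measures the reach of lower bounds based
on small modifications of the input, such as edge switches. For
$14\le b\le\log n/\log\log n$, modifications of at most $b$ stored degrees
and list entries determine the complexity of every undirected instance
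within a factor $n^{O(1/b)}$, and on some instances they miss it by
$n^{\Omega(1/b)}$. In particular, for each fixed $b$ there is a family on
which bidirectional Dijkstra is instance optimal, although no argument
using only such modifications can show it.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Let $G$ be a positively weighted graph with terminals $s$ and $t$. Its
\emph{instance complexity} $\tau(G)$ is the least expected number of
queries made on $G$ by an algorithm that solves the shortest $st$-path
problem with probability at least $0.9$ on every input. Such an algorithm
may be designed for $G$, so its real task is to verify an answer that it
already knows. Haeupler, Hlad\'{\i}k, Rozho\v{n}, Tarjan, and
T\v{e}tek~\cite{HHRTT} proved that bidirectional Dijkstra (\BID) makes
$O(\tau(G))$ queries when the inputs are multigraphs. Po\v{z}ar~\cite{Pozar}
proved the same for simple graphs when vertices must be discovered locally.
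As \BID is deterministic, randomness is worth only a constant factor in
these models.

For simple graphs on a known vertex set this reasoning fails. Bertram,
Jensen, Thorup, Wang, and Yan~\cite{BJTWY} showed that, with fixed
adjacency orders, the worst-case ratio of \BID to $\tau$ is
$\Theta(n^{1/3})$ on undirected graphs and $\Theta(n)$ on directed graphs.
The competitor has two advantages over \BID: it knows the instance, and it
may sample the input instead of reading it. We isolate the second. If an
instance can be verified quickly with error $0.1$, how quickly can it be
verified with certainty?

\paragraph{Motivation and scope.}
The question is suggested by the lower bounds of~\cite{Pozar}. There, the
edges that a competitor queries with probability above $1/4$ are set aside,
and the remaining edges are constrained by switching or reweighting at most
three edges at a time. This treats the competitor as if it were
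deterministic and only had to withstand very small changes of the input.
We show that both simplifications lose an unbounded factor, and we
determine how much they lose.

All our results concern simple graphs with positive real weights, a known
vertex set, fixed adjacency orders, and degree queries. We count only
queries. We write $\tau_\delta(G)$ for the instance complexity with error
$\delta\in[0,0.1]$, and $\tdet(G)$ for its deterministic counterpart. In
each of these quantities the algorithm may depend on $G$, but must meet its
correctness requirement on all inputs.

\paragraph{Main contributions.}
\begin{enumerate}
\item \textbf{A tight logarithmic gap on undirected graphs.}
Every undirected instance satisfies $\tdet=O(\tau\log n)$. For all large
$n$ and all $\delta\in[0,0.1]$,
\[
  \sup_{|V(G)|=n}\frac{\tau_\delta(G)}{\tau(G)}
  =\Theta\bigl(\min\{\log(1/\delta),\log n\}\bigr)
\]
(Theorem~\ref{thm:undirected-gap}). In the upper bound, $\log n$ can be
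replaced by the number of dyadic intervals containing a degree of $G$.

\item \textbf{A tight square-root gap on directed graphs.}
Every directed instance satisfies
$\tdet=O\bigl(\tau\sqrt{\min\{\tau,n\}}\bigr)$. For all large $n$ and all
$\delta\in[0,0.1]$,
\[
  \sup_{|V(G)|=n}\frac{\tau_\delta(G)}{\tau(G)}
  =\Theta\bigl(\min\{\log(1/\delta),\sqrt n\}\bigr)
\]
(Theorems~\ref{thm:directed-upper} and~\ref{thm:directed-gap}).

\item \textbf{The reach of bounded modifications.}
Let $\beta_b(G)$ be the best lower bound obtainable from inputs that differ
from $G$ in at most $b$ stored degrees and list entries
(Definition~\ref{def:cover}). On undirected graphs, for all large $n$ and
$14\le b\le\log n/\log\log n$,
\[
  \sup_{|V(G)|=n}\frac{\tau(G)}{\beta_b(G)}=n^{\Theta(1/b)}
\]
(Theorem~\ref{thm:locality}). The reservoir, tensor, and weight-critical
arguments of~\cite{Pozar} have $b\le9$. Hence every refinement that uses
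the same modifications is polynomially too weak on some family where \BID
is instance optimal.
\end{enumerate}

The difficulty in the upper bounds is that the unread part of a simple
graph may admit only long degree-preserving rearrangements. A sampler
detects a long rearrangement even if it rarely queries any particular edge.
We show that, after a controlled amount of additional reading, every
rearrangement that shortens the $st$-distance yields another one that the
sampler would miss.

\paragraph{Relation to earlier work.}
Since $\tdet\le T_{\BID}$, Theorems~8.8 and~8.1 of~\cite{BJTWY} bound
$\tdet/\tau$ by $O(\min\{\lceil|E|/n\rceil,n^{1/3}\})$ on undirected graphs
and by $O(\lceil|E|/n\rceil)$ on directed graphs. We know of no better
earlier bound in terms of $n$, and of no earlier superconstant separation
of $\tdet$ from $\tau$ in this model. The observation that degree queries
let a competitor infer unread structure is due to~\cite{BJTWY}. Our
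Lemma~\ref{lem:reservoir} is the reservoir argument of~\cite{Pozar} in the
language of linear programming.

In query complexity, $\tdet$ and $\tau$ correspond to the certificate
complexity and to Aaronson's randomized certificate
complexity~\cite{Aaronson} at a single input; see also~\cite{GKN}. The
latter is equivalent to fractional block sensitivity~\cite{Tal,GSS}, and
blocks of bounded size were studied by Kenyon and Kutin~\cite{KK}. For
general functions the gap at one input can be linear in the input length,
as the majority function shows at the all-zero input
(compare~\cite[Proposition~13]{Aaronson}). Our examples place this
majority phenomenon inside graphs determined by their degrees, such as
threshold graphs~\cite{CH}. Pairs forced by a degree sequence are studied
in~\cite{Barrus}; we need to force non-edges when an arbitrary set of edges
is also prescribed. Our directed decomposition uses the classical idea of
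cutting between two thin distance layers~\cite{ET}.

Section~\ref{sec:preliminaries} fixes the model.
Sections~\ref{sec:undirected} and~\ref{sec:directed} treat undirected and
directed graphs. The appendices contain the auxiliary proofs and the
separating constructions.

\section{Preliminaries}
\label{sec:preliminaries}

An input is a simple graph $G=(V,E)$ on $V=\{1,\dots,n\}$, together with
weights $\ell:E\to\mathbb R_{>0}$, an order of each adjacency list, and
terminals $s\ne t$. Directed inputs may contain opposite arcs. An algorithm
is given $n,s,t$ and knows whether its inputs are directed. One query
returns a degree, or the neighbor and weight at a chosen position of a
list. A position beyond the end of the list returns a null symbol. In the
directed case both queries are available for outgoing and incoming lists.
The output is a shortest $st$-path with its length $\mu=d(s,t)$, or $\bot$
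if $\mu=+\infty$. Our lower bounds use only the length.

\paragraph{Global conventions.}
Let $T_A(G)$ be the expected number of queries of $A$ on $G$. Then
$\tau_\delta(G)$ is the infimum of $T_A(G)$ over algorithms with error at
most $\delta$ on every input, and $\tdet(G)$ is the minimum over correct
deterministic algorithms. Thus
\[
  \tau=\tau_{0.1}\le\tau_\delta\le\tau_0\le\tdet\le T_{\BID}.
\]
We write $\log$ for $\log_2$ and set $\log(1/0)=+\infty$. Implicit
constants are absolute. To \emph{lower} an edge is to give it a
sufficiently small positive weight.

\paragraph{Cells and rivals.}
The \emph{cells} of $G$ are its degrees and its list entries, so each edge
occupies two cells. For an input $G'$ with the same $n,s,t$, let $D(G')$ be
the set of cells of $G$ at which $G'$ answers differently. We call $G'$ a
\emph{rival} if $d_{G'}(s,t)\ne\mu$. A set of cells is a \emph{certificate}
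if every input agreeing with $G$ on it has $st$-distance at least $\mu$.

\begin{definition}[Covers]
\label{def:cover}
Let $2\le b\le\infty$. A \emph{$b$-cover} assigns a mass $p(c)\ge0$ to each
cell so that $\sum_{c\in D(G')}p(c)\ge1$ for every rival with
$|D(G')|\le b$. The minimum total mass of a $b$-cover is $\beta_b(G)$. For
$b=\infty$ we say \emph{cover} and write $\beta(G)$.
\end{definition}

For an edge $e$, let $p(e)$ be the mass of its two cells. For a vertex $v$,
let $p(v)$ be the mass of its degree cells plus $\sum_{e\ni v}p(e)$. If the
total mass is $Q$, then $\sum_vp(v)\le2Q$.

The first lemma is the standard link between verifiers and
covers~\cite{Aaronson,Tal,GSS}.

\begin{lemma}
\label{lem:basic}
Every directed or undirected instance satisfies:
\begin{enumerate}
\item[(i)] $1\le\beta_2\le\beta_b\le\beta\le\frac54\tau$ for $b\ge2$;
\item[(ii)] $\tau_\delta\le(1+\ln(1/\delta))\beta$ for $0<\delta\le0.1$;
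\item[(iii)] $\tdet\le|C|+\beta_2$ for every certificate $C$.
\end{enumerate}
Moreover, for each $b\ge2$, some algorithm makes $O(\beta_b)$ expected
queries on $G$ and succeeds with probability at least $0.9$ on every input
$G'$ with $|D(G')|\le b$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:basic}.
\end{proof}

In particular, $\tau=\Theta(\beta)$. By the last assertion, an argument
that invokes correctness only on inputs with $|D(G')|\le b$ cannot prove a
lower bound exceeding $O(\beta_b)$.

Both of our separations use the following lemma.

\begin{lemma}[Majority of layers]
\label{lem:layers}
Suppose $G$ has disjoint edge sets $E_1,\dots,E_k$, each of size $m$, such
that lowering any one edge in each of any more than $k/2$ of these sets
produces a rival. Then, for $0\le\delta\le0.1$,
\[
  \tau_\delta(G)=\Omega\bigl(m\min\{k,\log(1/\delta)\}\bigr).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:layers}.
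\end{proof}

\section{Certificates in Undirected Simple Graphs}
\label{sec:undirected}

\subsection{A deterministic certificate from degree classes}

\begin{theorem}[Degree-class bound]
\label{thm:classes}
Let $G$ be an undirected instance, let $k\ge1$ be an integer, and let
$\lambda\ge1$. Suppose the nonisolated vertices can be partitioned into at
most $k$ classes so that degrees within a class differ by a factor of at
most $\lambda$. Then
\[
  \boxed{\ \tdet(G)=O\bigl(\lambda k\,\beta_{14k}(G)\bigr).\ }
\]
\end{theorem}

Fix $G$, $k$, $\lambda$, and the classes for the rest of this subsection.
Instances of sublinear complexity will be handled by \BID itself. Let $S$
be the number of list entries that it reads, so that $T_{\BID}\le2S+2$.

\begin{lemma}[Reservoir bound, after~\cite{Pozar}]
\label{lem:reservoir}
Every undirected instance satisfies $\beta_9\ge\min\{S,n\}/14$.
\end{lemma}
\begin{proof}
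See Appendix~\ref{app:reservoir}.
\end{proof}

An \emph{operation} deletes some edges and inserts some non-edges,
preserving all degrees, and may lower further edges. It \emph{touches} the
deleted and lowered edges. Its \emph{pairs} are the touched edges and the
inserted non-edges. Inserted edges also receive a sufficiently small
weight, and we call the inserted and lowered edges \emph{free}. In each
list, inserted entries take the positions of deleted entries, so only cells
of touched edges change. Operations with disjoint sets of pairs combine
into one operation.

The main step is the following statement, which involves no probabilities.

\begin{proposition}
\label{prop:core}
Let $R\subseteq E$. Suppose that no operation touching fewer than $7k$
edges, all outside $R$, decreases the $st$-distance. Then $G$ has a
certificate with $O(\lambda|R|+kn)$ cells.
\end{proposition}

We prove it through three lemmas. Fix $R$. Throughout, $\deg$ denotes
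degree in $G$, $\deg_R$ denotes degree in $(V,R)$, and
$\vol(Z)=\sum_{v\in Z}\deg(v)$.

\begin{lemma}[Trimming]
\label{lem:trim}
There is a set $W$ of nonisolated vertices with
$\vol(V\setminus W)=O(\lambda|R|+kn)$ and the following property. Let $U$
be the set of edges of $G[W]$ outside $R$. If $u,w\in W$ and
$\deg(u)\le\lambda\deg(w)$, then at least $12k$ vertices $v$ satisfy
$vw\in U$ and $uv\notin R$.
\end{lemma}

\begin{proof}
Let $Z_0$ consist of the vertices with $\deg(v)<72k$ or
$\deg(v)<12\lambda\deg_R(v)$. Then $\vol(Z_0)\le72kn+24\lambda|R|$. Start
with $Z=Z_0$, and repeatedly add to $Z$ a vertex having more than two
thirds of its neighbors in $Z$. Adding $v$ reduces the number of edges
leaving $Z$ by at least $\deg(v)/3$. This number is initially at most
$\vol(Z_0)$, so finally $\vol(Z)\le4\vol(Z_0)$. Put $W=V\setminus Z$.

A vertex $w\in W$ has at least $\deg(w)/3$ neighbors in $W$. At most
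$\deg(w)/12$ of them are joined to $w$ by an edge of $R$. At most
$\deg_R(u)\le\deg(u)/(12\lambda)\le\deg(w)/12$ of them are joined to $u$ by
an edge of $R$. At least $\deg(w)/6\ge12k$ remain.
\end{proof}

Any two vertices of $W$ in one class can now be joined by a small
operation, even when some other vertices have to be avoided.

\begin{lemma}[Connectors]
\label{lem:connector}
Let $u,w\in W$ be distinct vertices of the same class, and let
$F\supseteq\{u,w\}$ have at most $12k-2$ vertices. There are at most three
\emph{helper} vertices outside $F$ and an operation such that:
\begin{enumerate}
\item[(a)] it touches at most four edges, all in $U$, and produces a
$uw$-path of free edges;
\item[(b)] each of its pairs joins a helper to $u$, to $w$, or to another
helper.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:trim}, there are distinct $x,y\notin F$ with
\[
  ux,\,wy\in U,\qquad wx,\,uy\notin R.
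\]
Exchanging $(u,x)$ with $(w,y)$ if necessary, assume $\deg(x)\le\deg(y)$.
The same lemma gives $z\notin F\cup\{x\}$ with $yz\in U$ and $xz\notin R$.

If $uy\in E$, then $uy\in U$, and we lower the path $u,y,w$. Otherwise, if
$xz\in E$, then $xz\in U$, and we lower the path $u,x,z,y,w$. If neither
pair is an edge, delete $ux,yz$, insert $uy,xz$, and lower $yw$. Degrees
are preserved, and the path $u,y,w$ is free.
\end{proof}

We next merge the classes, restricted to $W$, into \emph{groups}. Initially
each nonempty restricted class is a group. Every merge is justified by an
operation, called a \emph{bridge}, with a designated free edge between the
two groups that are merged.
\begin{enumerate}
\item While some edge of $U$ joins two groups, take the lowering of this
edge as a bridge and merge the two groups.
\item Next, look for an operation that deletes at most three edges, all in
$U$, lowers none, inserts an edge between two groups, and uses no vertex of
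an earlier bridge. While one exists, take it as a bridge, designate one
such inserted edge, and merge the two groups.
\end{enumerate}
There are at most $k-1$ bridges, and their sets of pairs are disjoint. The
set $B$ of their vertices has size at most $6(k-1)$. In each final group,
the designated edges form a spanning tree on the classes of that group.
Every edge of $U$ lies inside a group. Put $W'=W\setminus B$, and let $U'$
consist of the edges of $U$ with both ends in $W'$.

The next lemma shows that excluding short switches between groups excludes
switches of every length.

\begin{lemma}[Rigidity]
\label{lem:rigid}
Let $(V,E')$ be a simple graph with the same degrees as $G$ and with
$E\setminus U'\subseteq E'$. Then every edge of $E'\setminus E$ has both
ends in one group.
\end{lemma}

\begin{proof}
For distinct $u,v,w\in W'$, say that there is a \emph{move} $u\to w$
through $v$ if $uv\notin E$ and $vw\in U'$. Then $v$ and $w$ lie in the
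same group. The move is \emph{crossing} if $u$ lies in a different group.

Every vertex meets equally many edges of $E'\setminus E$ and of
$E\setminus E'\subseteq U'$. These edges therefore decompose into closed
alternating trails in $W'$, and each trail gives a closed walk of moves. It
suffices to show that no closed walk of moves contains a crossing move. We
use two observations.

\emph{Upward moves exist.}
Let $u,w\in W'$ lie in different groups, with $\deg(u)\le\deg(w)$.
Lemma~\ref{lem:trim} gives at least $12k-|B|\ge12$ vertices $v\notin B$
with $vw\in U$ and $uv\notin R$. Each lies in the group of $w$, so $v\ne u$
and $uv\notin U$. Hence $uv\notin E$, and there is a move $u\to w$ through
each of them.

\emph{Short crossing cycles do not exist.}
Consider a cycle of two or three moves in which all four or six vertices
are distinct. Inserting its non-edges and deleting its edges preserves
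degrees. If one of the moves were crossing, this operation would be a
further bridge, contrary to the termination of the second phase.

Order $W'$ by nondecreasing degree, and divide the order into maximal runs
of consecutive vertices from one group. Consider a move $u\to w$ through
$v$.

Suppose it is crossing. If $\deg(w)\le\deg(u)$, an upward move $w\to u$
through a new vertex completes a forbidden cycle. Thus $\deg(u)<\deg(w)$,
and $w$ lies in a later run than $u$.

Suppose it is not crossing, and that $w$ lies in an earlier run than $u$.
Then some $y\in W'$ from another group satisfies
$\deg(w)\le\deg(y)\le\deg(u)$, and $y\notin\{u,v,w\}$. Upward moves
$w\to y$ and $y\to u$ through new vertices again complete a forbidden
cycle.

Hence no move leads to an earlier run, and every crossing move leads to a
later one. No closed walk can contain a crossing move.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
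Let $C$ consist of all degree cells and both cells of every edge outside
$U'$. Such an edge lies in $R$, meets $V\setminus W$, or meets $B$. Hence
\[
  |C|\le n+2\bigl(|R|+\vol(V\setminus W)+|B|n\bigr)=O(\lambda|R|+kn).
\]
Suppose that $G'$ agrees with $G$ on $C$ and has an $st$-path $P$ of length
less than $\mu$. By Lemma~\ref{lem:rigid}, an edge of $G'$ that does not
lie inside a group belongs to $E\setminus U$ and has its original weight.

Traverse $P$ from $s$. Whenever the traversal starts in or enters a group,
jump to the last vertex of $P$ in that group and continue from there. There
is at most one jump per group. None of the edges actually traversed lies
inside a group. They are therefore edges of $E\setminus U$, and their total
weight in $G$ is less than $\mu$.

We replace each jump, say from $a$ to $a'$, by a walk of free edges. In the
spanning tree of its group, follow the path from the class of $a$ to the
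class of $a'$, applying the bridges on this path. In each class on the path
we arrive at one vertex and depart from one vertex, both in
$B\cup\{a,a'\}$. If these differ, join them by Lemma~\ref{lem:connector}.

Over all jumps, each class needs at most one connector. Choose the
connectors one at a time, letting $F$ consist of $B$, the ends of all
jumps, and all earlier helpers. This is allowed because
\[
  |F|\le6(k-1)+2k+3(k-1)\le12k-2.
\]
Every pair of a bridge or an earlier connector lies inside $F$, while every
pair of the new connector has an end outside $F$. So all these operations
combine.

The combined operation touches at most $4k+3(k-1)<7k$ edges, all in $U$. It
leaves the traversed edges intact and makes every jump arbitrarily short.
It therefore decreases the $st$-distance, contrary to the hypothesis.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:classes}]
Let $p$ be a $14k$-cover of total mass $Q=\beta_{14k}\ge1$. If $S\le n$,
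Lemma~\ref{lem:reservoir} gives $\tdet\le2S+2\le30Q$. Otherwise it gives
$n\le14Q$. In that case put
\[
  R=\{e\in E:p(e)\ge1/(7k)\},
\]
so that $|R|\le7kQ$. An operation touching fewer than $7k$ edges, all
outside $R$, changes fewer than $14k$ cells, of total mass less than $1$.
It cannot produce a rival. Proposition~\ref{prop:core} yields a certificate
with $O(\lambda kQ)$ cells, and Lemma~\ref{lem:basic}(iii) completes the
proof.
\end{proof}

\begin{corollary}[Few degree scales]
\label{cor:scales}
If the positive degrees of an undirected instance lie in $k\ge1$ intervals
of the form $[2^j,2^{j+1})$, then $\tdet=O(k\tau)$. In particular,
$\tdet=O(\tau\log n)$ on every undirected instance.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:classes} with $\lambda=2$, followed by
Lemma~\ref{lem:basic}(i).
\end{proof}

\subsection{Tightness and the reach of bounded modifications}

One family of threshold graphs supplies both undirected lower bounds.

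\begin{proposition}[Staircase instances]
\label{prop:staircase}
For all integers $\lambda\ge2$, $k\ge1$, and $n\ge8\lambda^{2k}$, there is
a connected undirected $n$-vertex instance with at most $2k+2$ distinct
degrees such that, for $0\le\delta\le0.1$,
\[
  \tau=\Theta(\lambda n),\qquad
  \tau_\delta=\Omega\bigl(\lambda n\min\{k,\log(1/\delta)\}\bigr),\qquad
  T_{\BID}=\Theta(k\lambda n).
\]
Furthermore, $\beta_b=O(n)$ whenever $2\le b\le k/2$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:staircase}.
\end{proof}

\begin{theorem}[Undirected gap]
\label{thm:undirected-gap}
For $n\ge32$ and $0\le\delta\le0.1$, the supremum of $\tau_\delta/\tau$
over undirected $n$-vertex instances is
$\Theta(\min\{\log(1/\delta),\log n\})$. The supremum of $\tdet/\tau$ is
$\Theta(\log n)$.
\end{theorem}
\begin{proof}
The upper bounds follow from Lemma~\ref{lem:basic} and
Corollary~\ref{cor:scales}. For the lower bounds, use
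Proposition~\ref{prop:staircase} with $\lambda=2$ and
$k=\lfloor\log_4(n/8)\rfloor$.
\end{proof}

On these instances \BID is optimal, up to a constant, among algorithms that
never err. It nevertheless loses a factor $\Theta(\log n)$ to a sampler.

\begin{theorem}[Bounded modifications]
\label{thm:locality}
Let $n$ be sufficiently large, and let $b$ be an integer with
$14\le b\le\log n/\log\log n$. Every undirected $n$-vertex instance
satisfies
\[
  \tau\le\tdet=O\bigl(n^{29/b}\beta_b\bigr).
\]
Some connected undirected $n$-vertex instance satisfies
\[
  \tau=\Omega\bigl(n^{1/(4b)}\beta_b\bigr)
  \qquad\text{and}\qquad T_{\BID}=O(b\tau).
\]
\end{theorem}
\begin{proof}
For the first statement take $k=\lfloor b/14\rfloor\ge b/28$ and
$\lambda=n^{1/k}$. The intervals $[\lambda^j,\lambda^{j+1})$ with
$0\le j<k$ contain all positive degrees. Theorem~\ref{thm:classes} gives
$\tdet=O(b\,n^{28/b}\beta_b)$, and $b\le n^{1/b}$ because
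$b\log b\le\log n$.

For the second, use Proposition~\ref{prop:staircase} with $k=2b$ and
$\lambda=\lfloor(n/8)^{1/(4b)}\rfloor$. Since $n^{1/b}\ge\log n$, we have
$\lambda\ge2$ for large $n$.
\end{proof}

For fixed $b$, the second statement gives a family on which \BID is
instance optimal, while every lower bound from modifications of at most $b$
cells falls short by a power of $n$.

\section{Certificates in Directed Simple Graphs}
\label{sec:directed}

The connectors of Lemma~\ref{lem:connector} and the reservoir construction
both traverse edges in either direction, so directed graphs need a
different argument. We decompose the possible rearrangements into parts of
small diameter. We then select the certificate during a run of Dijkstra's
algorithm.

\begin{theorem}[Directed certificate bound]
\label{thm:directed-upper}
Every directed instance satisfies
\[
  \boxed{\ \tdet=O\Bigl(\tau\sqrt{\min\{\tau,n\}}\Bigr).\ }
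\]
\end{theorem}

\subsection{The exchange graph}

Fix a cover $p$ of total mass $Q=\beta$. Call a vertex \emph{light} if
$p(v)<1/16$, and let $K$ be the set of the other vertices. Put
\[
  \nu=|K|,\qquad g=\sqrt\nu,\qquad R=\{e\in E:p(e)\ge1/(32g)\}.
\]
Lowering or inserting the arc $st$ gives a rival, so $p(s)+p(t)\ge1$ and
$\nu\ge1$. Also $\nu\le\min\{n,32Q\}$ and $|R|\le32gQ$.

The \emph{exchange graph} $\mathcal A$ has two nodes $\outn v,\inn v$ for
each $v\in K$, and one further node $*$. For a light vertex $v$ we set
$\outn v=\inn v=*$. Each ordered pair $uv$ of distinct vertices, not both
light, contributes
\begin{itemize}
\item an \emph{insertion link} $\outn u\to\inn v$ of length $0$, if
$uv\notin E$;
\item a \emph{deletion link} $\inn v\to\outn u$ of length $1$, if
$uv\in E\setminus R$.
\end{itemize}
Parallel links occur only at $*$. Performing the insertions and deletions
of a set of links preserves all indegrees and outdegrees in $K$ exactly
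when the set is balanced at every node other than $*$. It is then balanced
at $*$ too, and so decomposes into directed cycles.

A set $M\subseteq E$ is a \emph{matching} if its arcs have distinct tails
and distinct heads. The arcs of a simple path form a matching. We write
$\mathcal A[\Pi]-M$ for the subgraph induced by a node set $\Pi$, without
the deletion links of $M$.

\begin{lemma}[Robust decomposition]
\label{lem:decomposition}
There are a partition of the nodes of $\mathcal A$ into \emph{pieces} and a
set $E_0\subseteq E$ with $|E_0|\le14g\nu$ such that:
\begin{enumerate}
\item[(a)] every directed cycle of $\mathcal A$ that avoids the deletion
links of $E_0$ lies in one piece;
\item[(b)] for every piece $\Pi$ and every matching $M$, all distances in
$\mathcal A[\Pi]-M$ are at most $2|\Pi|/g+2$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:decomposition}.
\end{proof}

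The matching in (b) will let us restore degrees without deleting an arc of
the $st$-path under construction.

\subsection{Selecting the certificate}

\begin{proof}[Proof of Theorem~\ref{thm:directed-upper}]
By Lemma~\ref{lem:basic}, it suffices to find a certificate $C$ with
$O(gQ)$ cells. To \emph{read} an arc is to put both of its cells in $C$. An
arc $uv$ \emph{lies in} a piece $\Pi$ if $\outn u,\inn v\in\Pi$. Let
$\Pi_*$ be the piece containing $*$. Any other piece is \emph{large} if it
has at least $g$ nodes, and \emph{small} otherwise.

Call $u$ an \emph{exit} if $\outn u\in\Pi_*$ or $u$ has an arc to a light
vertex. Call $v$ an \emph{entry} if $\inn v\in\Pi_*$ or $v$ has an arc from
a light vertex. Light vertices are both exits and entries. If there is no
light vertex, then $*$ is isolated, $\Pi_*=\{*\}$, and there are no exits or
entries.

For a large piece $\Pi$, let $Q_\Pi$ be the mass of the arcs lying in it.
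Call such an arc $e$ \emph{costly} if $p(e)\ge|\Pi|/(32\nu)$, and put
\[
  r_\Pi=\sqrt{32\nu Q_\Pi/|\Pi|}.
\]
At most $r_\Pi^2$ arcs of $\Pi$ are costly. A vertex $u$ with
$\outn u\in\Pi$ is \emph{bad} if more than $r_\Pi$ costly arcs leave it.
There are at most $r_\Pi$ such vertices.

\emph{Construction.}
Put the degree cells of $K$ in $C$. Read $R$, $E_0$, and all arcs lying in
small pieces. In each large piece, read all its arcs that leave bad
vertices.

Now run Dijkstra's algorithm on $G$ from $s$ until it is exhausted. When it
closes a vertex $u$, and before it relaxes the arcs of $u$, add
\emph{virtual} arcs of length $0$ out of $u$ by the following rules.
\begin{enumerate}
\item If $u$ is the first exit to be closed, add virtual arcs to all
entries other than $u$.
\item Suppose $\outn u$ lies in a large piece $\Pi$, and $u$ is the first
closed vertex with $\outn u\in\Pi$ that is not bad. Consider each $v\ne u$
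with $\inn v\in\Pi$. If $uv$ is a costly arc, read all arcs of $\Pi$ that
enter $v$. Otherwise add a virtual arc $uv$.
\item If $u\in K$, let $X_u$ be the set of unmarked $v\in K$ with
$uv\in E\setminus R$; initially no vertex is marked. If $|X_u|\ge g$, add
virtual arcs to all of $X_u$ and mark these vertices. Otherwise read the
arcs from $u$ to $X_u$.
\end{enumerate}
Let $G^+$ be $G$ with all virtual arcs added, and let $\phi(v)$ be the
distance from $s$ to $v$ in $G^+$. The run is a valid execution of
Dijkstra's algorithm on $G^+$, so it closes vertices in nondecreasing order
of $\phi$.

\emph{Size.}
The degree cells, $E_0$, the small pieces, and Rule~3 contribute $O(g\nu)$
cells, and $R$ contributes $O(gQ)$. Bad vertices and Rule~2 account for at
most $2r_\Pi|\Pi|$ arcs in a large piece $\Pi$. By Cauchy--Schwarz,
\[
  \sum_{\Pi\text{ large}}r_\Pi|\Pi|
  =\sqrt{32\nu}\sum_{\Pi\text{ large}}\sqrt{Q_\Pi|\Pi|}
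  \le8\nu\sqrt Q.
\]
Since $\nu=g^2\le32Q$, we obtain $|C|=O(gQ)$.

\emph{Inputs agreeing on $C$ have distance at least $\phi(t)$.}
Let $G'=(V,E')$ agree with $G$ on $C$. A read arc has its original weight
in $G'$, and satisfies $\phi(v)\le\phi(u)+\ell(uv)$. It suffices to prove
$\phi(v)\le\phi(u)$ for every other arc $uv\in E'$ with $\phi(u)<\infty$.

If $u$ is an exit and $v$ is an entry, this follows from Rule~1, because
the first exit was closed no later than $u$. This covers arcs of $E$ with a
light end, and new arcs with two light ends. If $uv\in E$ is unread and
$u,v\in K$, then Rule~3 marked $v$ no later than the closing of $u$, and
the inequality follows again.

It remains to consider $uv\in E'\setminus E$ with an end in $K$. The graphs
have the same degrees in $K$, and $E'$ contains all read arcs. So the
insertion link of $uv$ lies on a directed cycle of $\mathcal A$ whose
deletion links belong to unread arcs. By Lemma~\ref{lem:decomposition}(a),
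this cycle lies in one piece $\Pi$. If $\Pi=\Pi_*$, then $u$ is an exit and
$v$ is an entry.

Otherwise, the preceding and following links of the cycle give an unread
arc of $\Pi$ leaving $u$ and an unread arc of $\Pi$ entering $v$. Thus
$\Pi$ is large and $u$ is not bad. Rule~2 was therefore applied to $\Pi$ at
a vertex $u_0$ with $\phi(u_0)\le\phi(u)$. Since it did not read all arcs
of $\Pi$ entering $v$, either $v=u_0$ or it added a virtual arc $u_0v$. In
both cases $\phi(v)\le\phi(u)$.

\emph{The inequality $\phi(t)\ge\mu$.}
Suppose that $G^+$ has a simple $st$-path $P$ of length less than $\mu$. We
construct a rival whose changed cells have mass less than $1$.

The path leaves each vertex at most once. It therefore uses at most one
virtual arc from Rule~1, and at most one from Rule~2 for each large piece.
Rule~3 adds virtual arcs at no more than $\nu/g=g$ vertices, so $P$ uses at
most $g$ of these. Let $M$ be the matching formed by the consecutive pairs
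of $P$ that are arcs of $G$. We realize the virtual arcs of $P$ as follows,
giving every inserted arc a sufficiently small weight.

A virtual arc from Rule~3 is an arc of $E\setminus R$, and we lower it.

Consider a virtual arc $uv$ from Rule~2 for the piece $\Pi$. If $uv\in E$,
it is not costly, and we lower it. Otherwise we insert it. We then perform
the links of a shortest simple path from $\inn v$ to $\outn u$ in
$\mathcal A[\Pi]-M$, which restores all degrees. We call this a
\emph{repair path}.

Finally, consider a virtual arc $uv$ from Rule~1. If $u$ is light, set
$x=u$. Otherwise let $x$ be a light out-neighbor of $u$ if one exists, and
an arbitrary light vertex if not. Choose $y$ symmetrically for $v$, using
in-neighbors. Lower or insert each nontrivial step of the walk $u,x,y,v$.
Let $z=\outn u$ if $ux$ was inserted, and $z=*$ otherwise. Let $a=\inn v$
if $yv$ was inserted, and $a=*$ otherwise. By the definition of exits and
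entries, $a,z\in\Pi_*$. Perform the links of a shortest simple path from
$a$ to $z$ in $\mathcal A[\Pi_*]-M$. This repair path restores all degrees
in $K$. The link of $ux$, if there is one, leaves $z$, and the link of
$yv$, if there is one, enters $a$. The repair path uses neither, and the
pair $xy$ has no link.

The repair paths lie in different pieces and avoid $M$. All the changes can
therefore be made together, and they yield a simple graph with an $st$-walk
shorter than $\mu$. In the lists of $K$, put inserted entries in the
positions of deleted ones. At most four light vertices are affected: $x$,
$y$, and at most two where the last repair path visits $*$. Rewrite their
lists arbitrarily. Their degree cells and all cells of their incident arcs
have mass at most $4/16$.

By Lemma~\ref{lem:decomposition}(b), and because large pieces have at least
$g$ nodes, the repair paths delete at most
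\[
  \frac{4(2\nu+1)}{g}+2\le14g
\]
arcs. These arcs and the at most $g$ arcs from Rule~3 lie outside $R$, so
their mass is at most $15/32$. The arcs lowered for Rule~2 have mass at
most $\sum_{\Pi\text{ large}}|\Pi|/(32\nu)\le2/32$. The changed cells thus
have mass at most $25/32<1$, contradicting the definition of a cover.

Hence $\phi(t)\ge\mu$, and $C$ is a certificate.
\end{proof}

\subsection{Tightness}

\begin{proposition}[Layered instances]
\label{prop:directed-family}
For every $n\ge16$ there is a directed $n$-vertex instance with
$\tau=\Theta(n)$ and
$\tau_\delta=\Omega(n\min\{\sqrt n,\log(1/\delta)\})$ for
$0\le\delta\le0.1$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:directed-family}.
\end{proof}

\begin{theorem}[Directed gap]
\label{thm:directed-gap}
For $n\ge16$ and $0\le\delta\le0.1$, the supremum of $\tau_\delta/\tau$
over directed $n$-vertex instances is
$\Theta(\min\{\log(1/\delta),\sqrt n\})$. The supremum of $\tdet/\tau$ is
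$\Theta(\sqrt n)$, and the exponent in $\tdet=O(\tau^{3/2})$ is optimal.
\end{theorem}
\begin{proof}
The upper bounds follow from Lemma~\ref{lem:basic} and
Theorem~\ref{thm:directed-upper}. The lower bounds follow from
Proposition~\ref{prop:directed-family}.
\end{proof}

\section{Comparison of Models and Open Problems}
\label{sec:open}

Table~\ref{tab:gaps} compares our bounds with those implied by the
instance-optimality ratio of \BID.

\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}lll@{}}
\hline
\textbf{Inputs and access} & \textbf{Implied by earlier work} &
\textbf{Tight value}\\
\hline
Multigraphs & $O(1)$~\cite{HHRTT} & $\Theta(1)$\\
Simple graphs, local discovery & $O(1)$~\cite{Pozar} & $\Theta(1)$\\
Undirected simple graphs & $O(n^{1/3})$~\cite{BJTWY} &
$\Theta(\log n)$ (Theorem~\ref{thm:undirected-gap})\\
Directed simple graphs & $O(n)$~\cite{BJTWY} &
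$\Theta(\sqrt n)$ (Theorem~\ref{thm:directed-gap})\\
\hline
\end{tabular}
\caption{The largest value of $\tdet/\tau$ on $n$ vertices, with positive
real weights, fixed adjacency orders, and degree queries. The vertex set is
known except in the second row.}
\label{tab:gaps}
\end{table}

Two questions remain. Theorem~\ref{thm:locality} determines the exponent
only up to a constant factor. Is the worst-case value of $\tau/\beta_b$
equal to $n^{(c+o(1))/b}$ for some constant $c$? Also, our algorithms know
where each edge is stored. With randomly ordered lists, \BID is instance
optimal on undirected graphs but not on directed graphs~\cite{BJTWY}, and
our results do not determine the value of bounded error in the directed
case of that model.

\section{Conclusion}

On simple graphs with fixed adjacency orders and degree queries, a
competitor can gain a polynomial factor over bidirectional Dijkstra. In the
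undirected case, all but a logarithmic factor of that gain is available
deterministically on every instance. In the directed case, sampling can
contribute a factor of order $\sqrt n$, and no more. For undirected graphs,
modifications of $O(\log n)$ cells always give a lower bound within
$O(\log n)$ of the truth, whereas modifications of any fixed size can lose
a polynomial factor.

\begin{thebibliography}{11}

\bibitem{Aaronson}
S.~Aaronson.
Quantum certificate complexity.
\emph{Journal of Computer and System Sciences}, 74(3):313--322, 2008.
Statement numbers refer to arXiv:quant-ph/0210020.

\bibitem{Barrus}
M.~D. Barrus.
Adjacency relationships forced by a degree sequence.
arXiv:1508.00045, 2015.

\bibitem{BJTWY}
C.~Bertram, M.~V. Jensen, M.~Thorup, H.~Wang, and S.~Yan.
Instance-optimality of bidirectional Dijkstra on simple graphs.
arXiv:2608.24380, 2026.

\bibitem{CH}
V.~Chv\'atal and P.~L. Hammer.
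Aggregation of inequalities in integer programming.
\emph{Annals of Discrete Mathematics}, 1:145--162, 1977.

\bibitem{ET}
S.~Even and R.~E. Tarjan.
Network flow and testing graph connectivity.
\emph{SIAM Journal on Computing}, 4(4):507--518, 1975.

\bibitem{GSS}
J.~Gilmer, M.~Saks, and S.~Srinivasan.
Composition limits and separating examples for some Boolean function
complexity measures.
In \emph{Proceedings of CCC}, 2013.

\bibitem{GKN}
T.~Grossman, I.~Komargodski, and M.~Naor.
Instance complexity and unlabeled certificates in the decision tree model.
In \emph{Proceedings of ITCS}, 2020. ECCC TR19-113.

\bibitem{HHRTT}
B.~Haeupler, R.~Hlad\'{\i}k, V.~Rozho\v{n}, R.~E. Tarjan, and J.~T\v{e}tek.
Bidirectional Dijkstra's algorithm is instance-optimal.
In \emph{Proceedings of SOSA}, 2025. Corrected version:
arXiv:2410.14638v4, 2026.

\bibitem{KK}
C.~Kenyon and S.~Kutin.
Sensitivity, block sensitivity, and $\ell$-block sensitivity of Boolean
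functions.
\emph{Information and Computation}, 189(1):43--53, 2004.

\bibitem{Pozar}
M.~Po\v{z}ar.
On the instance optimality of bidirectional Dijkstra's algorithm.
arXiv:2608.26952, 2026.

\bibitem{Tal}
A.~Tal.
Properties and applications of Boolean function composition.
In \emph{Proceedings of ITCS}, 2013.

\end{thebibliography}

\appendix

\section{Additional Proofs}

\subsection{Proof of Lemma~\ref{lem:basic}}
\label{app:basic}
\begin{proof}
Lowering the edge $st$, or appending it with a small weight if it is
absent, changes two cells of $G$ and gives a rival. Thus $\beta_2\ge1$.
Monotonicity in $b$ is immediate.

Let $A$ have error at most $0.1$, and let $p(c)$ be its expected number of
queries to the cell $c$ on $G$. Charge a query beyond the end of a list to
the degree cell of that list. Run $A$ on $G$ and on a rival $G'$ with the
same random bits. The runs can coincide with probability at most $0.2$,
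since then one of them errs. They differ only if the run on $G$ makes a
query charged to $D(G')$. Hence $\frac54p$ is a cover, which proves (i).

Let $P_0$ be a shortest $st$-path of $G$, taken to be empty if
$\mu=+\infty$. Lowering any one of its edges gives a rival, so it has at
most $\beta_2$ edges. Consider the algorithm that queries one cell of each
edge of $P_0$, together with a further set $C$ of cells. If all answers
agree with $G$, it returns $P_0$ and $\mu$, or $\bot$ when $\mu=+\infty$.
Otherwise, and also when $n,s,t$ differ from those of $G$, it runs
Dijkstra's algorithm. It can err only on a rival that agrees with all its
queries.

If $C$ is a certificate, no such rival exists, which proves (iii). Now let
$p$ be an optimal $b$-cover, and include each cell $c$ in $C$ independently
with probability $\min\{1,p(c)\ln(1/\delta)\}$. A rival with $|D(G')|\le b$
is missed with probability at most $\delta$. Taking $b=\infty$ proves (ii),
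and taking $\delta=0.1$ proves the last assertion.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:layers}}
\label{app:layers}
\begin{proof}
Let $A$ have error at most $\delta$, and put $T=T_A(G)$. Given a cover,
lower an edge of least mass in each $E_i$. This gives a rival, so the cover
has total mass at least $m$. By Lemma~\ref{lem:basic}(i), $T\ge4m/5$. We
may assume $T<km/8$, as otherwise there is nothing to prove.

With probability at least $0.4$, the algorithm is correct on $G$ and makes
at most $2T$ queries. Fix random bits for which this happens. Let $x_i$ be
the fraction of $E_i$ revealed, so that $\sum_ix_i\le2T/m<k/4$.

Form a random input as follows. Independently for each $i$, skip $E_i$ with
probability $1/4$, and otherwise lower a uniformly random edge of $E_i$. No
revealed edge is lowered with probability
\[
  \prod_i\Bigl(1-\frac{3x_i}4\Bigr)\ge\prod_i4^{-x_i}\ge16^{-T/m}.
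\]
Conditioned on this event, $E_i$ is skipped with probability
$1/(4-3x_i)\le(1+3x_i)/4$. The conditional expected number of skipped sets
is at most $7k/16$. By Markov's inequality, fewer than $k/2$ are skipped
with conditional probability at least $1/8$. The input is then a rival on
which $A$ errs.

The distribution of the input does not depend on the random bits of $A$.
Averaging gives $\delta\ge16^{-T/m}/20$. This is impossible for $\delta=0$.
For $\delta>0$ it yields
\[
  m\log(1/\delta)\le4T+m\log20\le10T.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:reservoir}}
\label{app:reservoir}
\begin{proof}
We use two properties of corrected \BID, established in~\cite{Pozar} and in
the proof of Theorem~3 of~\cite{HHRTT}. First, the numbers of entries read
by the two searches differ by at most one. Second, if the forward search
reads an entry in the list of $u$ and the backward search reads an entry in
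the list of $v$, then $d(s,u)+d(v,t)<\mu$.

Let $p$ be a $9$-cover of total mass $Q$. Since $Q\ge1$, we may assume
$S\ge2$. Each search then reveals at least $S/6$ distinct edges. Choose an
edge $e_1$ of the forward search, an edge $e_2$ of the backward search, and
a vertex $r$ with
\[
  p(e_1),\,p(e_2)\le6Q/S,\qquad p(r)\le2Q/n.
\]
Let $u_1$ be an end of $e_1$ nearest to $s$, and $u_2$ an end of $e_2$
nearest to $t$. Then $d(s,u_1)+d(u_2,t)<\mu$.

If $e_1$ and $e_2$ share a vertex, lowering both gives a rival. Otherwise
treat each $e_i$ as follows. If $r\in e_i$, lower $e_i$. If $r\notin e_i$
but $r$ is adjacent in $G$ to an end of $e_i$, lower $e_i$ and one such
edge at $r$. In the remaining case, replace $e_i$ by two edges of small
weight from its ends to $r$. These take the positions of $e_i$ and are
appended to the list of $r$. There is now an arbitrarily short walk from
$u_1$ to $u_2$ through $r$.

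A shortest $su_1$-path of $G$ avoids $e_1$, by the choice of $u_1$. It also
avoids $u_2$, since otherwise $\mu\le d(s,u_1)+d(u_2,t)$. Hence it
survives the changes, and by symmetry so does a shortest $u_2t$-path. We
again have a rival.

In both cases, the changed cells are among those of $e_1$, $e_2$, at most
two edges at $r$, and the degree of $r$. There are at most nine of them,
so
\[
  1\le p(e_1)+p(e_2)+p(r)\le\frac{14Q}{\min\{S,n\}}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:decomposition}}
\label{app:decomposition}
\begin{proof}
Start with one piece containing all $2\nu+1$ nodes, and with
$E_0=\emptyset$. Suppose a piece $\Pi$ violates (b). Then, for some
matching $M$ and nodes $a,z\in\Pi$, the distance from $a$ to $z$ in
$\mathcal A[\Pi]-M$ exceeds $h=2|\Pi|/g+2$ (it may be infinite). Let $L_j$
be the set of nodes at distance exactly $j$ from $a$ in this graph.

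More than $2|\Pi|/g$ integers $j\in[0,h]$ satisfy
$*\notin L_j\cup L_{j+1}$, and $\sum_j(|L_j|+|L_{j+1}|)\le2|\Pi|$. So one
of them has $|L_j|+|L_{j+1}|\le g$. Split $\Pi$ into
\[
  X=L_0\cup\dots\cup L_j\ni a,\qquad Y=\Pi\setminus X\ni z.
\]
Every link from $X$ to $Y$ is a deletion link that belongs to $M$ or leads
from $L_j$ to $L_{j+1}$. Add the corresponding arcs to $E_0$. A cycle in
$\Pi$ avoiding these links lies in $X$ or in $Y$, so (a) is maintained.
Single nodes satisfy (b), so the process terminates.

To bound $|E_0|$, put $\sigma=\min\{g,|X|\}\min\{g,|Y|\}$ for each split.
At most $|L_j||L_{j+1}|\le\sigma$ links lead from $L_j$ to $L_{j+1}$.

Every node other than $*$ meets at most one link of $M$. So at most
$\min\{|X|,|Y|\}$ of the cut links of $M$ avoid $*$. This number is at most
$\sigma$, because $g\ge1$ and $\min\{|X|,|Y|\}\le\nu=g^2$. A cut link of
$M$ at $*$ is charged to its other end, which is separated from $*$ by this
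split. There are at most $2\nu$ such charges in total.

Let $f(x)=\int_0^x\min\{g,\xi\}\,d\xi$. For $x\le y$,
\[
f(x+y)-f(x)-f(y)=
\begin{cases}
g^2/2, & g\le x,\\
gx-x^2/2, & x<g\le y,\\
xy-\frac12\max\{0,x+y-g\}^2, & y<g.
\end{cases}
\]
In each case this is at least $\frac12\min\{g,x\}\min\{g,y\}$. A split
therefore decreases $\sum_\Pi f(|\Pi|)$ by at least $\sigma/2$. It follows
that $\sum\sigma\le2f(2\nu+1)\le6g\nu$, and
$|E_0|\le12g\nu+2\nu\le14g\nu$.
\end{proof}

\section{Additional Constructions}

\subsection{Proof of Proposition~\ref{prop:staircase}}
\label{app:staircase}
\begin{proof}
Let $q$ be the largest multiple of $\lambda^{2k}$ not exceeding $n/8$. Then
$q\ge\lambda^{2k}$ and $q\ge n/16$. Take $s,t$ and disjoint sets with
\[
  |H_i|=\lambda^i,\qquad|L_i|=q/\lambda^{i-1}\qquad(1\le i\le k).
\]
These use at most $4q$ vertices; put the others in $L_0$. Join $s$ and $t$
to each other and to all other vertices. Make $H=\bigcup_iH_i$ a clique.
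Finally, join $H_i$ completely to $L_j$ whenever $i\le j$, and call these
last edges \emph{stair edges}. There are $\lambda q\cdot\lambda^{-(j-i)}$
stair edges between $H_i$ and $L_j$. Since $|H|\le2\lambda^k$, there are
$O(n)$ other edges. Thus $|E|=O(k\lambda n)$, and at most $2k+2$ different
degrees occur.

\emph{The degrees determine the edges.}
Let $\theta$ equal $k+\frac32-i$ on $H_i$, $j-k-1$ on $L_j$, and $k+2$ on
$s,t$. The sum $\theta(u)+\theta(v)$ is positive on edges and negative on
non-edges. So $E$ is the unique set of pairs maximizing
\[
  \sum_{uv\in E}\bigl(\theta(u)+\theta(v)\bigr)=\sum_v\theta(v)\deg(v).
\]
Hence no other simple graph has the same degrees.

\emph{Weights.}
Let $\psi(s)=0$ and $\psi(t)=2k+1$. Let $\psi$ equal $1$ on $L_0$, and, for
$i\ge1$, $2i-1$ on $L_i$ and $2i$ on $H_i$. Set
\[
  \ell(st)=\tfrac32k+1,\qquad
  \ell(uv)=\max\{1,|\psi(u)-\psi(v)|\}\quad\text{for all other edges}.
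\]
Every $st$-path other than the edge $st$ has length at least $2k+1$, so
$\mu=\frac32k+1$. A stair edge between $H_i$ and $L_j$ has weight at most
$2(j-i)+1$.

\emph{Lower bounds.}
Let $E_i$ consist of the $\lambda q$ edges between $L_i$ and $H_i$. For any
choice of $l_i\in L_i$ and $h_i\in H_i$, the sequence
$s,l_1,h_1,\dots,l_k,h_k,t$ is a path of $2k+1$ edges of weight $1$.
Lowering more than $k/2$ of them makes it shorter than $\mu$.
Lemma~\ref{lem:layers} gives the stated bound on $\tau_\delta$. In
particular, $\tau=\Omega(\lambda n)$ and
$T_{\BID}\ge\tau_0=\Omega(k\lambda n)$. Conversely, $T_{\BID}=O(|E|)$.

\emph{Upper bounds.}
Give mass $1$ to every cell that does not belong to a stair edge, for a
total of $O(n)$. A rival that changes none of these cells has the same
edges as $G$ and the same weight on $st$. It must have a path shorter than
$\mu$. Hence the set $J$ of stair edges whose weight it changes satisfies
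\begin{equation}
\label{eq:stair}
  \sum_{e\in J}\ell(e)>k/2.
\end{equation}
Both cells of every edge of $J$ change. Giving each stair edge mass
$2\ell(e)/k$ therefore completes a cover. The added mass is at most
\[
  \frac2k\cdot k\lambda q\sum_{d\ge0}(2d+1)\lambda^{-d}=O(\lambda n),
\]
so $\tau=O(\lambda n)$ by Lemma~\ref{lem:basic}(ii).

If the rival changes at most $b\le k/2$ cells, then $|J|\le k/4$, and
\eqref{eq:stair} gives $\sum_{e\in J}(\ell(e)-1)>k/4$. Giving each stair
edge mass $4(\ell(e)-1)/k$ instead completes a $b$-cover. The added mass is
now at most
\[
  \frac4k\cdot k\lambda q\sum_{d\ge1}2d\,\lambda^{-d}=O(n).
\]
Thus $\beta_b=O(n)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:directed-family}}
\label{app:directed-family}
\begin{proof}
Put $k=\lfloor\sqrt n/2\rfloor$. Take layers $V_1,\dots,V_{2k}$ of size
$k$, together with $V_0=\{s\}$ and $V_{2k+1}=\{t\}$. The other vertices are
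isolated. For distinct $u\in V_i$ and $v\in V_j$ with $j\le i+1$, include
the arc $uv$ with weight $1$. Call it \emph{forward} if $j=i+1$. Add the
arc $st$ with weight $\frac32k+1$. Every other $st$-path has at least
$2k+1$ forward arcs, so $\mu=\frac32k+1$.

Any choice of one arc from each set $E_i=V_{2i-1}\times V_{2i}$,
$1\le i\le k$, extends to an $st$-path of $2k+1$ forward arcs.
Lemma~\ref{lem:layers} therefore applies with $m=k^2=\Theta(n)$. It gives
the bound on $\tau_\delta$, including $\tau=\Omega(n)$.

For the upper bound, give mass $1$ to every degree cell and to both cells
of $st$, and mass $2/k$ to every forward arc. The total is
$O(n+k^2)=O(n)$. Consider a rival that changes no degree and no cell of
$st$. Assign the value $i-j+\frac32$ to each ordered pair of distinct
vertices in $V_i\times V_j$. The total value of a set of arcs depends only
on its indegrees and outdegrees, and $E\setminus\{st\}$ consists of exactly
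the pairs of positive value. No pair has value zero. So the rival, with
$st$ removed, has the arc set $E\setminus\{st\}$.

Its shortest path has length less than $\frac32k+1$ and contains at least
$2k+1$ forward arcs. More than $k/2$ of these must have changed weight, and
their mass exceeds $1$. The masses thus form a cover, and $\tau=O(n)$ by
Lemma~\ref{lem:basic}(ii).
\end{proof}

\end{document}
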